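\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\Gex}{\mathcal{G}_p^{\mathrm{ex}}}
\newcommand{\Gco}{\mathcal{G}_p^{\mathrm{co}}}
\newcommand{\Gbox}{\mathcal{G}_p^{\mathrm{box}}}
\newcommand{\kfb}{\kappa_{\mathrm{fb}}}
\newcommand{\kmr}{\kappa_{\mathrm{mr}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\title{Long multi-step predictors under unstructured uncertainty:
tube contraction and logarithmic capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
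\maketitle

\begin{abstract}
Robust model predictive control (MPC) with multi-step predictors describes an
uncertain plant by a convex set of $p$-step models. We determine the best
per-step contraction of a tube that such a set can certify as $p\to\infty$.
We consider linear plants with measured state and a compact convex uncertainty
set in which all entries of the state matrix can vary independently.
Under an averaged controllability condition, the optimal rate over all tube
shapes and all causal policies within a $p$-step block is the logarithmic
capacity of the set of possible open-loop poles.
The rate worsens to the largest pole modulus if the predictors are bounded by a
box. The same happens for multi-rate policies whenever there are fewer inputs
than states or the input matrix is fully uncertain.
Finally, if some possible pole lies outside the closed unit disk, fixed compact
constraints can be certified from a convex predictor set only on a region that
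shrinks exponentially in $p$.
\end{abstract}

\section{Introduction}
A robust model predictive controller bounds the possible trajectories of an
uncertain plant by a tube. With a state space model, the tube is propagated one
step at a time, which treats a constant parameter as if it could change at every
step~\cite{lorenzen}. A multi-step predictor maps the current state and the next
$p$ inputs directly to the next $p$ states. The predictions are linear in the
predictor coefficients, so a convex set of predictors can be handled exactly over
$p$ steps. This suggests that longer predictors give less conservative
controllers. In this work, we determine what long predictors can and cannot
certify.

\subsubsection*{Related work}
Bounds on multi-step predictors can be obtained by set-membership
identification~\cite{lauricella}. Terzi et al.~\cite{terzi} use them in a
multi-rate scheme, which applies $p$ inputs before measuring again.
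Saccani et al.~\cite{saccani} combine this scheme with a homothetic tube that
treats a polytope of predictors exactly. They observe that, for open-loop stable
plants, a large $p$ removes the need for a common Lyapunov function.
They give no corresponding statement for unstable plants.
Causal feedback within the horizon of an uncertain multi-step model is optimized
in~\cite{furieri}, and Steffen and Cannon~\cite{steffen} avoid the multi-rate
structure for predictors with additive error bounds.
K\"ohler et al.~\cite{koehler} point out that it is unclear whether the open-loop
advantage of multi-step predictors carries over to the closed loop.
The comparison in~\cite{somalwar} concerns statistical efficiency.
If the set of plants itself is used, every compact set of stabilizable plants
admits a nonlinear dynamic stabilizer~\cite{shakouri}. The limits derived here
are thus due to the predictor description and the way it is used.

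Averages and ensembles of parameter-dependent systems are studied
in~\cite{zuazua,schoenlein}. Logarithmic capacity is known to govern the norms of
monic polynomials of an operator~\cite{halmos}, the decay of the prediction error
of certain stationary sequences~\cite{babayan}, and bounds on control
energy~\cite{olshevsky}. Monic Chebyshev polynomials are used to predict linear
systems in~\cite{marsden}. We take from this literature the idea of testing a
system with a monic polynomial that is small on its spectrum.
To our knowledge, no earlier work determines the optimal contraction of a convex
set of multi-step predictors.

\subsubsection*{Contribution}
Suppose that the set of plants is compact and convex and that all entries of the
state matrix can vary independently (Asm.~\ref{ass:set}). Let $\Lambda$ be the
set of possible open-loop poles and $r$ their largest modulus.
\begin{enumerate}
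\item If all averages of plants are output controllable (Asm.~\ref{ass:ctrb}),
the best per-step contraction certifiable from a convex predictor set tends to
the logarithmic capacity $\capa(\Lambda)$ (Thm.~\ref{thm:main}). The converse
covers all tube shapes and all nonlinear causal policies within a block. The
limit does not depend on the input matrix, and it can be below one for
arbitrarily unstable plants.
\item For boxes of predictors, the limit is $r$. It is also $r$ for multi-rate
policies if there are fewer inputs than states or the input matrix is fully
uncertain. In these cases no controller has a better limiting rate than the zero
input, so the stability condition in~\cite{saccani} is sharp up to the case $r=1$.
\item If $r>1$, the region on which a convex predictor set can certify fixed
compact constraints shrinks exponentially in $p$ (Thm.~\ref{thm:constraints}).
\end{enumerate}

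\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $[X,Y]=XY-YX$.
For a compact set $E\subset\mathbb C$,
\begin{equation}\label{eq:cap}
\capa(E)=\inf_q\ \max_{z\in E}|q(z)|^{1/\deg q},
\end{equation}
where $q$ ranges over the nonconstant monic polynomials. This is the logarithmic
capacity of $E$~\cite[Sec.~5.5]{ransford}. A segment of length $l$ has capacity
$l/4$. If $E$ is symmetric about the real axis, real polynomials suffice
in~\eqref{eq:cap}, since $q$ can be replaced by
$(q(z)+\overline{q(\bar z)})/2$. The letters $c>0$ and $C\geq1$ denote constants
that may change from line to line. They never depend on $p$, on the initial state
or on the particular predictor.

\section{Problem formulation}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with measured state $x_k\in\R^n$, input $u_k\in\R^m$ and disturbance $w_k$.
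The constraints are $x_k\in\mathbb X$ and $u_k\in\mathbb U$, where both sets are
compact and contain the origin in their interior. The pair $(A,B)$ is constant
and lies in a known set $\Sigma$.

\begin{assumption}[Uncertainty set]\label{ass:set}
There is an affine subspace $\mathcal B\subseteq\R^{n\times m}$ such that
$\Sigma$ is a compact convex subset of $\R^{n\times n}\times\mathcal B$ with
nonempty interior relative to that space.
\end{assumption}
A known input matrix corresponds to $\mathcal B=\{B\}$ and a fully uncertain one
to $\mathcal B=\R^{n\times m}$. Full-dimensional polytopes and ellipsoids
obtained by identification are covered. We define
\[
\Lambda=\bigcup_{(A,B)\in\Sigma}\operatorname{spec}(A),\qquad
r=\max_{\lambda\in\Lambda}|\lambda|.
\]
The set $\Lambda$ is compact. Under Assumption~\ref{ass:set} it contains a
segment, because an interior $A$ can be shifted by small multiples of $I$. Hence
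$0<\capa(\Lambda)\leq r$.

A \emph{$p$-step predictor} is a collection of matrices $(M_k,N_{k,j})$,
$0\leq j<k\leq p$, which defines the model
\begin{equation}\label{eq:pred}
x_k=M_kx_0+\sum_{j<k}N_{k,j}u_j+e_k,\quad k=1,\dots,p.
\end{equation}
Here $e_k$ collects the disturbances and is zero unless stated otherwise.
The plant $(A,B)$ has the predictor $M_k=A^k$, $N_{k,j}=A^{k-1-j}B$.
Let $\Gex$ be the set of these exact predictors for $(A,B)\in\Sigma$.
Let $\Gco$ be its convex hull and $\Gbox$ the smallest entrywise box containing
it. The elements of $\Gco$ are the \emph{mixtures} $M_k=M_k^\mu$,
$N_{k,j}=N^\mu_{k-j}$, where
\begin{equation}\label{eq:mix}
M^\mu_k=\int A^k\,d\mu,\qquad N^\mu_k=\int A^{k-1}B\,d\mu,
\end{equation}
and $\mu$ is a probability measure on $\Sigma$. The next assumption is used only
to construct controllers.

\begin{assumption}[Averaged controllability]\label{ass:ctrb}
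There is $L\geq1$ such that $[N_1^\mu,\dots,N_L^\mu]$ has rank $n$ for every
probability measure $\mu$ on $\Sigma$.
\end{assumption}
This is the rank condition of~\cite{zuazua}, required for every $\mu$.
It holds with $L=n$ if $\Sigma$ lies in a small enough neighborhood of a
controllable pair. For convex $\Sigma$, it holds with $L=1$ if every possible $B$
has rank $n$.

A \emph{feedback policy} is any family of maps $u_k=\pi_k(x_0,\dots,x_k)$,
$0\leq k<p$. A \emph{multi-rate policy} has the form $u_k=\pi_k(x_0)$.
A \emph{cross-section} is a compact set $\mathcal X\subset\R^n$ with the origin
in its interior. For a set $\mathcal G$ of predictors, $\kfb(\mathcal G)$ is the
infimum of all $\kappa\geq0$ for which some cross-section and some feedback
policy satisfy
\begin{equation}\label{eq:contr}
x_p\in\kappa\mathcal X\quad\text{for all $x_0\in\mathcal X$ and all predictors
in $\mathcal G$}.
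\end{equation}
The number $\kmr(\mathcal G)\geq\kfb(\mathcal G)$ is defined in the same way with
multi-rate policies. The constraints play no role in these definitions.

\begin{remark}
The model in~\cite[Asm.~1]{saccani} is affine in a parameter that ranges over a
polytope. If it is valid for all plants in $\Sigma$, it therefore contains
$\Gco$. The hyperboxes in~\cite[Rem.~1]{saccani} then contain $\Gbox$.
The terminal condition~\cite[Asm.~2]{saccani} implies~\eqref{eq:contr} with
$\kappa=1$ and a linear multi-rate policy.
\end{remark}

\begin{problem}\label{pr:main}
Determine the limits of the per-step rates $\kfb^{1/p}$ and $\kmr^{1/p}$ as
$p\to\infty$, and whether the constraints can be certified on a region that does
not depend on $p$.
\end{problem}

\section{Tube contraction with long predictors}
We first prove lower bounds in Sec.~\ref{SS:lower}. In Sec.~\ref{SS:policy} we
construct a policy that approaches the capacity. Sec.~\ref{SS:main} combines the
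two and derives the consequences for constrained control.

\subsection{Lower bounds}\label{SS:lower}
The prediction errors that we need to bound are polynomials in $A$ with matrix
coefficients. The following lemma reduces them to scalar polynomials on
$\Lambda$.

\begin{lemma}\label{lem:scalar}
Let Assumption~\ref{ass:set} hold and fix $B_0\in\mathcal B$. There is $C$ such
that for all $p\geq1$, $S_k\in\R^{n\times n}$ and $S_k'\in\R^{m\times n}$, the
polynomials
\begin{align*}
\Phi(A,B)&=\sum_{k=0}^p\tr\big((S_k+BS_k')A^k\big),\\
\psi(z)&=\sum_{k=0}^p\tr(S_k+B_0S_k')\,z^k
\end{align*}
satisfy $\max_\Lambda|\psi'|\leq Cp^8\max_\Sigma|\Phi|$.
\end{lemma}
\begin{proof}
We use Markov's inequality in several variables~\cite{wilhelmsen}: on a compact
convex set with nonempty interior, a polynomial $P$ of degree at most $s$
satisfies $\max\|\nabla P\|\leq Cs^2\max|P|$, where $C$ depends only on the set.
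It applies to $\Sigma$ and to the projection $\Sigma_A$ of $\Sigma$ onto
$\R^{n\times n}$. Write $\phi=\max_\Sigma|\Phi|$.

\textit{Fixing $B$:} Let $E_k=S_k+B_0S_k'$ and
$\Phi_1(A)=\sum_k\tr(E_kA^k)$. Since $\Phi$ is affine in $B$, the value
$\Phi_1(A)$ is $\Phi(A,B)$ plus the derivative of $\Phi$ at $(A,B)$ in the
direction $(0,B_0-B)$. Hence $|\Phi_1|\leq Cp^2\phi$ on $\Sigma_A$.

\textit{Extracting traces:} For $X\in\R^{n\times n}$, let $\mathcal L_XP(A)$ be
the derivative of $P$ at $A$ in the direction $[X,A]$. This operator does not
increase the degree. For fixed $X$ and degree at most $p$, it increases the
maximum on $\Sigma_A$ by a factor of at most $Cp^2$. The derivative of $A^k$ in
the direction $[X,A]$ is $[X,A^k]$, so
$\mathcal L_X\tr(EA^k)=\tr([E,X]A^k)$. For the matrix units $J_{ij}$, we have
$\sum_{i,j}J_{ij}J_{ji}=nI$ and $\sum_{i,j}J_{ij}EJ_{ji}=\tr(E)I$. This gives the
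standard Casimir identity
\[
\sum_{i,j}[[E,J_{ij}],J_{ji}]=2nE-2\tr(E)I.
\]
Therefore
\[
\tr\psi(A)=n\Phi_1(A)-\frac12\sum_{i,j}
\mathcal L_{J_{ji}}\mathcal L_{J_{ij}}\Phi_1(A),
\]
and $|\tr\psi(A)|\leq Cp^6\phi$ on $\Sigma_A$.

\textit{Passing to eigenvalues:} The gradient of $\tr\psi(A)$ is
$\psi'(A)^\top$, so $\|\psi'(A)\|\leq Cp^8\phi$ on $\Sigma_A$. If $\lambda$ is an
eigenvalue of $A$, then $\psi'(\lambda)$ is an eigenvalue of $\psi'(A)$. The
claim follows.
\end{proof}

\begin{proposition}[Converse]\label{prop:lower}
Let Assumption~\ref{ass:set} hold. There is $c>0$ such that for all $p\geq1$:
\begin{enumerate}
\item[(a)] $\kfb(\Gco)\geq cp^{-7}\capa(\Lambda)^p$;
\item[(b)] $\kfb(\Gbox)\geq cp^{-7}r^p$;
\item[(c)] $\kmr(\Gex)\geq cp^{-7}r^p$, if $\mathcal B$ contains a matrix of rank
less than $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a cross-section $\mathcal X$ and a policy that satisfy~\eqref{eq:contr}.
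In (a) and (b), let $x_0$ be a point of $\mathcal X$ of largest norm and let
$\xi=x_0/\|x_0\|$. Then $\|x_p\|\leq\kappa\|x_0\|$ for every predictor in the set
considered.

\textit{(a)} We construct two mixtures that the policy cannot tell apart.
Let $V$ be the space of real functions on $\Sigma$ spanned by the entries of
$A^k$ and $A^kB$, $0\leq k<p$. Let $\delta$ be the distance of $\xi^\top A^p\xi$
from $V$ in the maximum norm. Subtracting an element of $V$ from
$\xi^\top A^p\xi$ gives a function $\Phi$ as in Lemma~\ref{lem:scalar}, with
$S_p=\xi\xi^\top$ and $S_p'=0$. Then $\psi'/p$ is monic of degree $p-1$.
By~\eqref{eq:cap} and the lemma,
\[
\delta\geq cp^{-7}\capa(\Lambda)^p.
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ of total
variation one that annihilates $V$ and satisfies
$\int\xi^\top A^p\xi\,d\nu=\delta$. Since $V$ contains the constants,
$\nu=(\mu-\mu')/2$ with probability measures $\mu,\mu'$.
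The two mixtures agree in all matrices except $M_p$. By induction they produce
the same $x_k$ and $u_k$ for $k<p$. Their final states satisfy
$\xi^\top(x_p-x_p')=2\delta\|x_0\|$. Hence $\kappa\geq\delta$.

\textit{(b)} Take one exact predictor and replace its matrix $M_p$ by $A^p$, for
arbitrary $(A,B)\in\Sigma$. The result lies in $\Gbox$, and the inputs do not
change. Thus $\xi^\top x_p$ is $\xi^\top A^px_0$ plus a constant.
Lemma~\ref{lem:scalar} applies with $\psi'(z)=p\|x_0\|z^{p-1}$ and gives the
bound.

\textit{(c)} Choose $B_0\in\mathcal B$ and $\xi\neq0$ with $\xi^\top B_0=0$.
Let $x_0$ maximize $|\xi^\top x|$ on $\mathcal X$, so that $\xi^\top x_0\neq0$ and
$|\xi^\top x_p|\leq\kappa|\xi^\top x_0|$. The inputs do not depend on the plant,
and
\[
\xi^\top x_p=\tr(x_0\xi^\top A^p)+\sum_{k<p}\tr(Bu_{p-1-k}\xi^\top A^k).
\]
Lemma~\ref{lem:scalar} applies with $\psi(z)=\xi^\top x_0\,z^p$ and gives the
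bound.
\end{proof}

\subsection{A policy that approaches the capacity}\label{SS:policy}
The construction has three ingredients. First, we expand all signals in powers of
$1/q(z)$, for a polynomial $q$ that is small on $\Lambda$. In these coordinates
every mixture has geometrically bounded coefficients, so a short experiment
identifies it approximately. Second, only the state at time $p$ has to be small.
This allows a known mixture to be inverted causally, with a gain polynomial in
$p$. Third, a small-gain argument absorbs the identification error.

We identify a sequence of scalars, vectors or matrices with the formal series
$f=\sum_{k\geq0}f_kz^{-k}$. Its \emph{order} is the least $k$ with $f_k\neq0$.
A linear map that does not decrease the order is causal. With $e_0=0$, the
model~\eqref{eq:pred} for a mixture reads
\begin{gather}
x=M^\mu x_0+N^\mu u+e,\label{eq:series}\\
M^\mu=\int z(zI-A)^{-1}d\mu,\quad N^\mu=\int(zI-A)^{-1}B\,d\mu.\nonumber
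\end{gather}
Both functions are holomorphic outside $\Lambda$, including at $\infty$.
Let $D=-z\,d/dz$, so that $(Df)_k=kf_k$. For every polynomial $\ell$,
\begin{equation}\label{eq:parts}
\big((\ell(D)f)\,g\big)_p=\sum_{k=0}^p\ell(k)f_kg_{p-k}
=\big(f\,(\ell(p-D)g)\big)_p.
\end{equation}

Fix $\gamma>\beta>\capa(\Lambda)$. Given a real monic polynomial $q$ of degree
$d$ with $q(0)=0$, define
\begin{gather*}
\Omega_q=\{z:|q(z)|\geq\beta^d\}\cup\{\infty\},\\
\varphi_k=z^iq(z)^{-j},\qquad j=\lceil k/d\rceil,\quad i=dj-k.
\end{gather*}
The series $\varphi_k$ has order $k$ and leading coefficient one. Hence every
series has a unique expansion $f=\sum_{k\geq0}\hat f_k\varphi_k$, and $\hat f_k$
depends only on $f_0,\dots,f_k$. Such expansions are classical Jacobi series;
see~\cite{nevanlinna} for their use in operator theory. We set
\[
P_sf=\sum_{k\leq s}\hat f_k\varphi_k,\qquad
\nn{f}_s=\sum_{k\leq s}\|\hat f_k\|\gamma^{-k},
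\]
where $s=\infty$ is allowed. The next lemma is proved in Appendix~\ref{A:norm}.

\begin{lemma}\label{lem:norm}
There is $C$, depending only on $q,\beta,\gamma$, such that for all integers
$s\geq1$:
\begin{enumerate}
\item[(a)] $\nn{fg}_s\leq C\nn f_s\nn g_s$, and $\nn{z^{-k}}_s\leq C^k$ for
$k\geq0$;
\item[(b)] $\nn{Df}_s\leq Cs\nn f_s$;
\item[(c)] $\nn{zf}_\infty\leq C\nn f_\infty$ if $f_0=0$;
\item[(d)] $\|\hat f_k\|\leq C\beta^k\max_{\Omega_q}\|f\|$ for all $k$, if $f$ is
holomorphic near $\Omega_q$.
\end{enumerate}
\end{lemma}

The function $N^\mu$ need not have a right inverse, for instance when $m<n$.
Identity~\eqref{eq:parts} lets us use its derivatives as additional inputs.
Let $\ell_1,\dots,\ell_L$ be the Lagrange polynomials of degree $L-1$ for the
nodes $1,\dots,L$. For $F=(F_1,\dots,F_L)$ with $F_i\in\R^{m\times n}$, define
\begin{equation}\label{eq:H}
H^\mu_F=\sum_{i=1}^Lz^i\,(\ell_i(D)N^\mu)\,F_i.
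\end{equation}
We have $\ell_i(D)N^\mu=N_i^\mu z^{-i}+O(z^{-L-1})$. Thus $H_F^\mu$ is
holomorphic outside $\Lambda$, including at $\infty$, where its value is
$\sum_iN_i^\mu F_i$.

\begin{lemma}\label{lem:cover}
Let $\Sigma$ be compact and let Assumption~\ref{ass:ctrb} hold. There are a
constant $C$ and finitely many pairs $(q,F)$, each with
$\Omega_q\cap\Lambda=\emptyset$, with the following property. For every $\mu$,
one of the pairs makes $H_F^\mu$ invertible on $\Omega_q$, with
$\|(H_F^\mu)^{-1}\|\leq C$ there.
\end{lemma}
\begin{proof}
Choose $\beta_0\in(\capa(\Lambda),\beta)$ and a real monic $q_0$ of degree $d_0$
with $|q_0|<\beta_0^{d_0}$ on $\Lambda$. The set
$\Omega_0=\{|q_0|\geq\beta_0^{d_0}\}\cup\{\infty\}$ is compact in the Riemann
sphere and disjoint from $\Lambda$. It is connected by the maximum principle.

Fix $\mu_*$. By Assumption~\ref{ass:ctrb}, there is $F$ with
$H_F^{\mu_*}(\infty)=I$. Hence $\det H_F^{\mu_*}$ has finitely many zeros in
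$\Omega_0$. Let $q_1$ be a real monic polynomial that vanishes at these zeros and
at $0$, and let $q=q_1q_0^j$. Outside $\Omega_0$, we have
$|q|\leq C\beta_0^{d_0j}<\beta^{\deg q}$ for large $j$. For such $j$, the set
$\Omega_q$ lies in $\Omega_0$ and contains none of the zeros. Thus $H_F^{\mu_*}$
is invertible on $\Omega_q$.

The value $H_F^\mu(z)$ is the $\mu$-integral of a continuous function on the
compact set $\Sigma\times\Omega_q$. Weak convergence of $\mu$ therefore implies
uniform convergence of $H_F^\mu$ on $\Omega_q$. So the same pair works, with a
uniform bound, on a weak neighborhood of $\mu_*$. The set of probability measures
on $\Sigma$ is weakly compact, and finitely many such neighborhoods cover it.
\end{proof}

We fix one such pair for each measure. Since there are finitely many pairs, all
constants below are uniform in the measure.

\begin{lemma}\label{lem:operators}
In the setting of Lemma~\ref{lem:cover}, let $p\geq1$ and let $\tilde\mu$ have the
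pair $(q,F)$. There are linear maps $\cT$ and $\cK$, defined on $\R^n$-valued
series, such that $\cT$ increases the order by at least one, $\cK$ does not
decrease it, and for all $i\geq1$
\begin{subequations}
\begin{align}
\nn{\cT f}_\infty&\leq Cp\nn f_p,\qquad
\nn{\cK f}_p\leq Cp^{2L}\nn f_p,\label{eq:gain}\\
\|(f-\cT^if)_p\|&\leq i(Cp)^i\gamma^p\nn f_p,\label{eq:delay}\\
(N^{\tilde\mu}\cK f)_p&=-(\cT^Lf)_p.\label{eq:cancel}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Define
\[
\cT f=\sum_{k<p}\frac{\hat f_k}{p-k}\,P_p\big((D-k)\varphi_k\big).
\]
The operator $D-k$ removes the leading term of $\varphi_k$, so $\cT$ increases
the order. Its bound follows from Lemma~\ref{lem:norm}(b). The projection $P_p$
does not change the coefficient of $z^{-p}$, and
$((D-k)\varphi_k)_p=(p-k)(\varphi_k)_p$. Hence $(f-\cT f)_p=\hat f_p$, which has
norm at most $\gamma^p\nn f_p$. A telescoping sum gives~\eqref{eq:delay}.

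With $H=H_F^{\tilde\mu}$, define
\[
\cK f=-\sum_{i=1}^L\ell_i(p-D)\big(F_iH^{-1}z^i\,\cT^Lf\big).
\]
Since $\cT^L$ increases the order by at least $L$, the map $\cK$ does not
decrease it. Lemmas~\ref{lem:norm}(d) and~\ref{lem:cover} give
$\nn{H^{-1}}_p\leq C$. The bound on $\cK$ then follows from
Lemma~\ref{lem:norm}(a)--(c). Finally, \eqref{eq:parts} and~\eqref{eq:H} give
$(N^{\tilde\mu}\cK f)_p=-(HH^{-1}\cT^Lf)_p$.
\end{proof}

\begin{proposition}[Achievability]\label{prop:upper}
Let $\Sigma$ be compact, let Assumption~\ref{ass:ctrb} hold, and let
$\bar\gamma>\capa(\Lambda)$. For every sufficiently large $p$, there are a
feedback policy and numbers $\eta_p,R_p>0$ with the following property.
For every mixture, every $\|x_0\|\leq1$ and all $\|e_k\|\leq\eta_p$, the
model~\eqref{eq:pred} gives $\|x_p\|\leq\bar\gamma^p$, and all states and inputs
in the block have norm at most $R_p$.
\end{proposition}
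\begin{proof}
Take $\capa(\Lambda)<\beta<\gamma<\bar\gamma$. Let $s=\lfloor\sqrt p\rfloor$ and
$t=ms$, so that $t<p$ for large $p$. Denote the unknown mixture by $\mu$.
We continue~\eqref{eq:series} beyond time $p$ with $e_k=0$, which does not affect
$x_0,\dots,x_p$. Choose $\eta_p\leq1$ so small that $\nn e_p\leq1$ for each of
the finitely many $q$. The input is $u=u^{\mathrm{pr}}+u^{\mathrm{fb}}$, where
$u^{\mathrm{fb}}$ vanishes before time $t$.

\textit{Probing:} With the unit vectors $\iota_1,\dots,\iota_m$ of $\R^m$, let
\[
u^{\mathrm{pr}}=\sum_{i=1}^mp^{si}\,\iota_i\,z^{-(i-1)s}.
\]
Let $a\geq1$ bound $\|A\|$ and $\|B\|$ on $\Sigma$. Each pulse exceeds the
earlier pulses, the initial state and the disturbance by a factor of at least
$p^s$. Therefore
\begin{equation}\label{eq:fit}
\|p^{-si}x_{(i-1)s+k}-N_k^\mu\iota_i\|\leq(m+1)a^tp^{-s}
\end{equation}
for $1\leq i\leq m$ and $1\leq k\leq s$. At time $t$, the policy selects any
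measure $\tilde\mu$ that satisfies~\eqref{eq:fit} in place of $\mu$. One exists,
namely $\mu$. From now on, the basis, the norms and the maps $\cT,\cK$ are those
of $\tilde\mu$.

Let $\Delta=N^\mu-N^{\tilde\mu}$. We bound $\nn\Delta_s$ by~\eqref{eq:fit} and
Lemma~\ref{lem:norm}(a). The remaining coefficients are bounded by
Lemma~\ref{lem:norm}(d), since $\Delta$ is uniformly bounded on $\Omega_q$. This
gives
\begin{equation}\label{eq:Delta}
\nn\Delta_p\leq Cs\,(Ca^m/p)^s+C(\beta/\gamma)^s,
\end{equation}
which decays faster than any power of $p$.

\textit{Feedback:} Define
\[
y=x-N^{\tilde\mu}u^{\mathrm{fb}},\quad
f=\cT^tP_ty+(y-P_ty),\quad u^{\mathrm{fb}}=\cK f.
\]
The series $f$ has order at least $t$, and hence so does $u^{\mathrm{fb}}$.
At a time $k\geq t$, the values $y_0,\dots,y_k$ are known from the measured
states and the past inputs. They determine $P_ty$, then $f_0,\dots,f_k$, and
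finally $u^{\mathrm{fb}}_k$. So these equations define a feedback policy.

\textit{Small gain:} Let $b=M^\mu x_0+N^\mu u^{\mathrm{pr}}+e$.
Lemma~\ref{lem:norm}(a),(d) gives $\nn b_p\leq(Cp)^t$. We have
$y=b+\Delta u^{\mathrm{fb}}$, and the last term has order greater than $t$. Thus
$P_ty=P_tb$ and
\[
f=\cT^tP_tb+(b-P_tb)+\Delta\,\cK f.
\]
By~\eqref{eq:gain},
\[
\nn f_p\leq(Cp)^{2t}+Cp^{2L}\nn\Delta_p\nn f_p.
\]
By~\eqref{eq:Delta}, it follows that $\nn f_p\leq2(Cp)^{2t}$ for large $p$.
This bounds $\nn u_p$, and hence all inputs and states in the block, by a number
that depends only on $p$.

\textit{Final state:} We have
$x=f+N^{\tilde\mu}\cK f+P_tb-\cT^tP_tb$. By~\eqref{eq:cancel},
\[
x_p=(f-\cT^Lf)_p+(P_tb-\cT^tP_tb)_p.
\]
Now~\eqref{eq:delay} gives $\|x_p\|\leq(Cp)^{2t+L+1}\gamma^p$. Since
$t\leq m\sqrt p$, this is at most $\bar\gamma^p$ for large $p$.
\end{proof}

\subsection{Limiting rates and constrained control}\label{SS:main}
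The following theorem gives the limiting rates asked for in
Problem~\ref{pr:main}.

\begin{theorem}[Limiting rates]\label{thm:main}
Let Assumption~\ref{ass:set} hold and let $p\to\infty$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:ctrb} holds, then
\[
\kfb(\Gco)^{1/p}\to\capa(\Lambda).
\]
\item[(ii)] Both $\kfb(\Gbox)^{1/p}$ and $\kmr(\Gbox)^{1/p}$ tend to $r$.
\item[(iii)] If $\mathcal B$ contains a matrix of rank less than $n$, then
$\kmr(\Gex)^{1/p}$ and $\kmr(\Gco)^{1/p}$ tend to $r$. This covers $m<n$ and
$\mathcal B=\R^{n\times m}$.
\item[(iv)] If $B$ is known and has rank $n$, then
$\kmr(\Gco)^{1/p}\to\capa(\Lambda)$, and linear policies suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds follow from Proposition~\ref{prop:lower}, from $\kfb\leq\kmr$,
and from $\Gex\subseteq\Gco\subseteq\Gbox$. For the upper bounds, let
$\mathcal X$ be the unit ball. Proposition~\ref{prop:upper} gives (i).

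On a compact set of matrices $X$ with spectral radii less than $\rho$, Cauchy's
formula gives $\|X^k\|\leq C\rho^k$ uniformly. With zero input, every predictor
in $\Gbox$ satisfies $\|x_p\|\leq n\max_\Sigma\|A^p\|\,\|x_0\|$. This proves (ii)
and (iii).

For (iv), let $\gamma>\capa(\Lambda)$ and choose a real monic $q$ of degree $d$
with $|q|<\gamma^d$ on $\Lambda$. Write $p=dj+i$ with $0\leq i<d$, and
$z^iq(z)^j=z^p+\sum_{k<p}c_kz^k$. Let $B^\dagger$ be a right inverse of $B$ and
apply $u_{p-1-k}=c_kB^\dagger x_0$. Then $x_p=\int A^iq(A)^jx_0\,d\mu$. The bound
above with $X=q(A)$ gives $\|x_p\|\leq C\gamma^p\|x_0\|$.
\end{proof}

Robust MPC requires an invariant terminal set. For long convex predictors, its
existence is decided by the capacity.

\begin{corollary}[Terminal sets]\label{cor:terminal}
Let Assumption~\ref{ass:set} hold and let $p$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $\capa(\Lambda)>1$, no convex set containing $\Gex$ admits a
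robustly invariant cross-section under any feedback policy.
\item[(b)] If $\capa(\Lambda)<1$ and Assumption~\ref{ass:ctrb} holds, some
polytope containing $\Gex$ admits a robustly invariant cube under a feedback
policy. The constraints hold throughout the block, and all sufficiently small
disturbances are tolerated. The size of the cube and the disturbance bound depend
on $p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:lower}(a). For (b), apply
Proposition~\ref{prop:upper} with $\bar\gamma<1$ and $\sqrt n\,\bar\gamma^p\leq1$.
Let $\epsilon=\eta_p/(2+2pR_p)$. Choose a polytope containing $\Gco$ whose
elements differ from a mixture by at most $\epsilon$ in each matrix. Allow
disturbances of norm at most $\eta_p/2$, and add the effect of the predictor
difference to $e_k$. If $e_1,\dots,e_k$ have norm at most $\eta_p$, then
$u_0,\dots,u_k$ have norm at most $R_p$ by causality. Hence
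$\|e_{k+1}\|\leq\eta_p/2+\epsilon(1+pR_p)=\eta_p$. By induction the proposition
applies, and the cube inscribed in the unit ball is invariant. Scaling all
signals by a small factor enforces the constraints.
\end{proof}

For $r>1$, the dependence on $p$ in part (b) cannot be removed. This remains true
even if the controller is told which predictor acts.

\begin{theorem}[Fixed constraints]\label{thm:constraints}
Let Assumption~\ref{ass:set} hold and let $r>1$. There are $c>0$ and $\sigma>1$
such that for all $p\geq1$ and $x_0\in\R^n$, some predictor in $\Gco$ satisfies
\[
\max_{0\leq k\leq p}\|x_k\|+\max_{0\leq k<p}\|u_k\|\geq c\,\sigma^p\|x_0\|
\]
for every input sequence.
\end{theorem}
The proof is given in Appendix~\ref{A:constraints}. Thus a convex set containing
$\Gex$ can certify the constraints over one block only if
$\|x_0\|\leq C\sigma^{-p}$. In contrast, for $r<1$ the zero input gives
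$\|x_k\|\leq C\|x_0\|$ on all of $\Gbox$, uniformly in $p$.

\section{Discussion}
Table~\ref{tab:rates} separates the effect of the uncertainty description from
that of the policy. Its zero entry is classical. Under
Assumption~\ref{ass:ctrb}, every plant in $\Sigma$ is controllable. An input that
is persistently exciting of order $n+1$ then gives a state-input data matrix of
full row rank~\cite{willems}. This determines $(A,B)$, and $n$ further steps
bring the state to zero.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Predictor set & Multi-rate policies & Feedback policies\\
\hline
Exact, $\Gex$ & $r$ & $0$\\
\hline
Convex, $\Gco$ & $r$ & $\capa(\Lambda)$\\
\hline
Box, $\Gbox$ & $r$ & $r$\\
\hline
\end{tabular}
\caption{Limiting per-step rates under Assumptions~\ref{ass:set}
and~\ref{ass:ctrb}, when $\mathcal B$ contains a matrix of rank less than $n$.}
\label{tab:rates}
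\end{table}

\subsubsection*{Conservatism}
In the setting of the table, a limit below $r$ requires both feedback within the
block and a set that is tighter than a box. With both, every controllable plant
$(\hat A,\hat B)$ admits a contractive tube for all large $p$ once it is known
accurately enough. Indeed, let $\chi$ be the characteristic polynomial of
$\hat A$, and let $\Sigma$ lie within distance $\delta\leq1$ of
$(\hat A,\hat B)$. By the Cayley--Hamilton theorem, $\|\chi(A)\|\leq C\delta$ on
$\Sigma$. Hence $\capa(\Lambda)\leq(C\delta)^{1/n}$, and the required accuracy
does not depend on $p$.

A prestabilizing gain $K$ replaces $(A,B)$ by $(A+BK,B)$, which preserves
Assumption~\ref{ass:set}. Theorem~\ref{thm:constraints} therefore also applies to
closed-loop predictors. A feasible region independent of $p$ requires $K$ to
place all possible poles in the closed unit disk.

\subsubsection*{Scope of the converse}
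The lower bounds concern guarantees that use one predictor per block and hold for
the whole predictor set. They allow arbitrary learning within the block. They do
not cover guarantees that discard predictors between blocks, or that intersect
predictions started at different times.

\subsubsection*{Computational complexity}
The policy in Theorem~\ref{thm:main}(iv) is an explicit gain of the form used
in~\cite{saccani}. The policy in Proposition~\ref{prop:upper} solves one convex
feasibility problem~\eqref{eq:fit} per block and is linear afterwards. It uses
large probing signals and a compactness argument, and we make no claim about its
efficiency.

\section{Examples}
We compare long predictors with a state space tube, which is the case $p=1$.
All numbers are exact.

\subsubsection*{Long predictors succeed and the state space tube fails}
Let $n=m=1$, $A\in[9,11]$ and $B\in[1,2]$. Both assumptions hold. The best
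one-step factor is $\min_K\max_\Sigma|A+BK|=13/3$, attained at $K=-20/3$.
Multi-rate policies and boxes have the limiting rate $11$. Convex predictors with
feedback have the limiting rate $\capa([9,11])=1/2$. This last value is the same
for every compact interval of positive input gains.

\subsubsection*{The state space tube succeeds and long predictors fail}
Let $B=I_2$ and $A=\operatorname{diag}(9,-9)+E$, where each entry of $E$ lies in
$[-1/4,1/4]$. The gain $K=-\operatorname{diag}(9,-9)$ contracts the square
$[-1,1]^2$ by the factor $1/2$ at every step. The set $\Lambda$ contains
$[-b,-a]\cup[a,b]$ with $a=35/4$ and $b=37/4$. This union has capacity
$\frac12\sqrt{b^2-a^2}=3/2$~\cite[Sec.~5.2]{ransford}. By
Corollary~\ref{cor:terminal}(a), no convex set of long open-loop predictors that
is valid for these plants admits an invariant cross-section.

If $E$ is restricted to be diagonal, the plant splits into two scalar plants.
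Theorem~\ref{thm:main}(iv), applied to each, gives the rate $1/8$, although
$\capa(\Lambda)=3/2$. The interior condition in Assumption~\ref{ass:set} can
therefore not be dropped from the converse.

\section{Conclusion}
For convex uncertainty in all entries of the state matrix and under averaged
controllability, the best per-step tube contraction with long convex multi-step
predictors is the logarithmic capacity of the possible poles. Boxes attain only
the open-loop rate, and so do multi-rate policies with fewer inputs than states
or a fully uncertain input matrix. If a possible pole lies outside the closed
unit disk, the certifiable region under fixed constraints shrinks exponentially
with the predictor length. The limit for linear feedback within the block, the
limit for structured uncertainty, and the best finite $p$ remain open.

\appendix
\subsection{Proof of Lemma~\ref{lem:norm}}\label{A:norm}
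Let $a$ be a polynomial with $\deg a\leq\min\{2d,dj\}$, and let $|a|$ be the
largest modulus of its coefficients. Division by $q$ gives
$a=a_0+a_1q+a_2q^2$ with $\deg a_l<d$ and $|a_l|\leq C|a|$. By the degree bound,
$a_l$ is constant for $l=j$ and zero for $l>j$. Thus $aq^{-j}$ is a combination
of the $\varphi_k$ with $dj-3d<k\leq dj$, and
\begin{equation}\label{eq:div}
\nn{aq^{-j}}_\infty\leq C|a|\gamma^{-dj}.
\end{equation}
For $\varphi_k=z^iq^{-j}$ and $\varphi_{k'}=z^{i'}q^{-j'}$, we
apply~\eqref{eq:div} to
\begin{gather*}
\varphi_k\varphi_{k'}=z^{i+i'}q^{-j-j'},\qquad z^{-1}=(q/z)\,q^{-1},\\
D\varphi_k=(jz^{i+1}q'-iz^iq)\,q^{-j-1},\\
z\varphi_k=z^{i+1}q^{-j}\quad(k\geq1).
\end{gather*}
Their norms $\nn\cdot_\infty$ are at most $C\gamma^{-k-k'}$, $C$,
$C(k+1)\gamma^{-k}$ and $C\gamma^{-k}$, respectively. Products and $D$ do not
decrease the order, so terms with index above $s$ do not affect $\nn\cdot_s$.
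Statements (a)--(c) follow by linearity, after enlarging $C$.

For (d), let $\Gamma$ be the positively oriented boundary of $\{|q|<\beta^d\}$.
For large $|z|$ and $\zeta\in\Gamma$, Cauchy's formula and a geometric series give
\begin{gather*}
f(z)=f(\infty)+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(\zeta)}{z-\zeta}\,d\zeta,\\
\frac1{z-\zeta}=\frac{q(z)-q(\zeta)}{z-\zeta}
\sum_{j\geq1}\frac{q(\zeta)^{j-1}}{q(z)^j}.
\end{gather*}
The first factor on the right is a polynomial in $z$ of degree $d-1$, with
coefficients bounded on $\Gamma$. Hence the coefficient of $z^iq^{-j}$ in $f$ has
norm at most $C\beta^{dj}\max_{\Omega_q}\|f\|$. Since $|dj-k|<d$, this
proves~(d).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:constraints}}\label{A:constraints}
We mix $h$ plants with distinct unstable poles, where $h$ is proportional to $p$.
We then apply a finite-horizon version of the classical Blaschke product bound
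for unstable poles. By homogeneity, let $\|x_0\|=1$. The constants below are also
independent of $h$.

\textit{Choice of the mixture:} The relative interior of $\Sigma$ is dense in
$\Sigma$. It therefore contains a pair $(A,B)$ such that $A$ has an eigenvalue
$\lambda$ with $|\lambda|>1$. Let $\omega\in\mathbb C^n$ be a unit vector with
$\omega^\top A=\lambda\omega^\top$. Let $\iota$ be a coordinate vector with
$|\omega^\top\iota|\geq1/\sqrt n$. For one of the two matrices
$S=I\pm\epsilon\,\iota x_0^\top$, we have
$|\omega^\top Sx_0|\geq\epsilon/\sqrt n$. Fix a small $\epsilon>0$ and $\rho>1$,
independently of $x_0$, such that
\[
(S^{-1}AS+\tau I,B)\in\Sigma,\quad|\lambda+\tau|\geq\rho\quad
\forall\tau\in[0,\epsilon].
\]
Let $\mu$ be uniform on the $h$ plants with $\tau=i\epsilon/h$, $i=1,\dots,h$.
They share the left eigenvector $\omega^\top S$, with eigenvalues
$a_i=\lambda+i\epsilon/h$. These satisfy
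\begin{equation}\label{eq:sep}
\prod_{j\neq i}|a_i-a_j|=(\epsilon/h)^{h-1}(i-1)!\,(h-i)!
\geq\Big(\frac{\epsilon}{2\mathrm e}\Big)^{h-1}.
\end{equation}

\textit{Approximate interpolation:} For any input sequence, let
$y_k=\omega^\top Sx_k$ and $v_k=\omega^\top SBu_k$. Let $W$ be the largest of the
numbers $|y_k|$, $k\leq p$, and $|v_k|$, $k<p$. Define the polynomials
\begin{gather*}
Y(\zeta)=\sum_{k\leq p}y_k\zeta^k,\qquad
g(\zeta)=y_0+\sum_{k<p}v_k\zeta^{k+1},\\
Q(\zeta)=\prod_i(1-a_i\zeta),\quad
Q_1(\zeta)=\frac1h\sum_i\prod_{j\neq i}(1-a_j\zeta).
\end{gather*}
By~\eqref{eq:pred}, $Y$ agrees with the power series $gQ_1/Q$ up to degree $p$.
Hence $QY-Q_1g$ contains only the degrees $p+1,\dots,p+h$. Its coefficients have
modulus at most $C^hW$. At $\zeta_i=1/a_i$, we have $|\zeta_i|\leq1/\rho$ and
$Q(\zeta_i)=0$. Moreover, $|Q_1(\zeta_i)|\geq C^{-h}$ by~\eqref{eq:sep}. Therefore
\[
|g(\zeta_i)|\leq C^h\rho^{-p}W.
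\]

\textit{Growth bound:} Let
$b(\zeta)=\prod_i(\zeta-\zeta_i)/(1-\bar\zeta_i\zeta)$. Then $|b|=1$ on the unit
circle and $|b(0)|\leq\rho^{-h}$. Also, $|\zeta_ib'(\zeta_i)|\geq C^{-h}$
by~\eqref{eq:sep}. The residue theorem gives
\[
\frac{y_0}{b(0)}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}
\frac{g(\zeta)\,d\zeta}{\zeta b(\zeta)}
-\sum_i\frac{g(\zeta_i)}{\zeta_ib'(\zeta_i)}.
\]
Thus $|y_0|\rho^h\leq(p+1+C^h\rho^{-p})W$. Choose $\alpha>0$ with
$C^\alpha\leq\rho$, and let $h=\lceil\alpha p\rceil$. Since
$|y_0|\geq\epsilon/\sqrt n$, we obtain $W\geq c\rho^{\alpha p}/p$. Finally, $W$ is
at most a constant times the largest norm of a state or input. The claim follows
for any $\sigma\in(1,\rho^\alpha)$.\hfill$\square$

\end{document}
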